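\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{application}{Application}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\begin{center}
\textbf{NECESSARY AND SUFFICIENT CONDITIONS FOR THE UNIFORM WEAK LAW OF
TIME-DEPENDENT L-STATISTICS WITH UNBOUNDED OR VANISHING SCORES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\textbf{Abstract}
\end{center}

\noindent We study the time-dependent L-statistic
\begin{equation}
J_n(t)=\sum_{j=1}^n\Big(\int_{(j-1)/n}^{j/n}c(u)\,du\Big)Y_{j,n}(t),\qquad t\in T, \tag{A}
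\end{equation}
where the $Y_{j,n}(t)$ are the ordered values at time $t$ of $n$ independent copies of a real process, and $c$ is a smooth positive score which may vanish or explode at $0$ and $1$. Nothing is assumed about the moments, the margins or the paths. We prove that, for every $n$, the uniform fluctuation of (A) is equivalent to a Rademacher average of the empirical influence values, up to constants depending only on $c$. We then show that (A) satisfies the uniform central limit theorem if and only if the multiplier bootstrap of these values is asymptotically tight. This limit theorem passes from a score to every score that it dominates. It is equivalent to the Donsker property of the influence functions, for all processes, exactly when $c$ is bounded away from $0$ and $\infty$.

\section{Introduction}

Premiums for heavy losses, inequality measures and poverty indices, when followed over time, are L-statistics whose ranks move with the time. We ask exactly when such a statistic is asymptotically Gaussian, uniformly in time.

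Let $T$ be a countable set, for instance the rational times of an interval or a class of loss functions. Let $Y,Y_1,Y_2,\dots$ be independent copies of a real process on $T$. We write $G_t$ for the distribution function of $Y(t)$ and $G_{t,n}$ for the empirical one. The statistic (A) and its target are
\[
J_n(t)=\int_0^1c(u)G_{t,n}^{-1}(u)\,du,\qquad J(t)=\int_0^1c(u)G_t^{-1}(u)\,du .
\]
Throughout, $c$ is \emph{regular}. This means that $c$ is positive and $C^1$ on $(0,1)$ and that, for some $K\ge1$,
\begin{gather}
u(1-u)|c'(u)|\le Kc(u),\qquad 0<u<1, \label{R1}\\
\int_0^uc\le Kuc(u),\qquad \int_{1-u}^1c\le Kuc(1-u),\qquad 0<u\le1/2. \label{R2}
\end{gather}
All the scores $u^a(1-u)^{a'}$ with $a,a'>-1$ are regular. They give the mean, the generalized Gini means and the proportional hazards premiums. Wang's score $\exp(\lambda\Phi^{-1}(u))$ is regular too. Since atoms are allowed, thresholds and monotone transformations may be absorbed in $Y$. For example, the Shorrocks poverty index is (A) with $c(u)=2u$ and $Y$ the poverty gap.

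In all integrals containing $c(G(x))$, the variable is restricted to $\{0<G<1\}$. Put
\[
\Gamma(t)=\iint c(G_t(x))c(G_t(y))\{G_t(x\wedge y)-G_t(x)G_t(y)\}\,dx\,dy\in[0,\infty].
\]
When $\Gamma(t)<\infty$, it is the variance of the influence value
\[
Z_j(t)=\int c(G_t(x))\{G_t(x)-1_{(Y_j(t)\le x)}\}\,dx ,
\]
and the formal linear part of $\sqrt n(J_n-J)$ is the functional empirical process $\gamma_n=n^{-1/2}\sum_{j\le n}Z_j$.

At one fixed time the problem is solved. For regularly varying scores, Mason and Shorack \cite{MS} proved that an L-statistic is asymptotically normal if and only if the sum of its influence values is; see \cite{BK} for a related criterion for the quantile process. The time-dependent problem was taken up by Lo \cite{Lo}, who writes $\sqrt n(J_n-J)$ as an empirical process plus a rank process and proposes a tightness condition on the limiting covariance. Lo, Sall and Mergane \cite{LSM} apply this to bounded gaps and leave heavy losses for further study. Kuelbs, Kurtz and Zinn \cite{KKZ,KZ} give sufficient path conditions for the whole time-dependent empirical and quantile processes. For Lipschitz scores and bounded data, Maurer and Pontil \cite{MP} bound the uniform fluctuation of an L-statistic from above by the Gaussian average of the raw data. Boedihardjo \cite{Bo} and Bartl and Mendelson \cite{BM} bound $\sup_t\int|G_{t,n}-G_t|$, which gives upper bounds for all bounded scores. We know of no earlier necessary and sufficient condition for the uniform law.

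The theorem of Mason and Shorack suggests that this condition should be the convergence of $\gamma_n$. We shall see that this fails in both directions. The right object is obtained by linearizing at the sample rather than at the population:
\begin{gather*}
\hat Z_{j,n}(t)=\int c(G_{t,n}(x))\{G_{t,n}(x)-1_{(Y_j(t)\le x)}\}\,dx,\\
\hat\gamma_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\eps_j\hat Z_{j,n}(t),
\end{gather*}
where the $\eps_j$ are independent symmetric signs, independent of the data. The $\hat Z_{j,n}$ are the infinitesimal jackknife values. They always exist and are computed from the sample. Given the data, $\hat\gamma_n$ is linear in the signs, so that the usual tools for Rademacher averages apply to it. We prove that it governs $J_n$ from above and from below. For $c\equiv1$ this reduces to classical symmetrization and to the multiplier form \cite[Section 2.9]{VW} of the bootstrap theorem of Gin\'e and Zinn \cite{GZ}.

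Section 2 contains the two-sided inequality and the characterization of the weak law. Two L-statistics are compared in Section 3. Section 4 determines when $\gamma_n$ may replace $\hat\gamma_n$. The chaining lemma behind these results is proved in Section 5, and Section 6 concludes.

\section{Law of the general L-statistic}

We first fix the notation. For $x\in\R^T$, $A\subset T$ and a finite partition $\pi$ of $T$, put
\[
\|x\|=\sup_T|x|,\qquad \osc_Ax=\sup_{s,t\in A}|x(s)-x(t)|,\qquad \omega_\pi(x)=\max_{A\in\pi}\osc_Ax .
\]
A sequence of processes $X_n$ is \emph{equicontinuous} if for each $\delta>0$ there is $\pi$ with $\limsup_n\PP(\omega_\pi(X_n)>\delta)<\delta$. It is \emph{asymptotically tight} if, in addition, $X_n(t)=O_P(1)$ for each $t$. The paths are then bounded with probability tending to one. Weak convergence in $\ell^\infty(T)$ to a tight limit, written $\leadsto$, amounts to asymptotic tightness and finite-dimensional convergence \cite[Section 1.5]{VW}.

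The letter $L$ denotes constants, changing from line to line, that depend only on the scores. The norms of $\R^m$ are written $|\cdot|_p$, and $J_n'$ is an independent copy of $J_n$.

\begin{theorem}\label{T1}
For every process $Y$ and every $n\ge1$,
\[
L^{-1}\,\E\|\hat\gamma_{2n}\|\le\sqrt n\;\E\|J_n-J_n'\|\le L\,\E\|\hat\gamma_{2n}\| .
\]
Moreover, for any numbers $a_n>0$, the sequence $a_n\sqrt n\|J_n-J_n'\|$ is $O_P(1)$, respectively $o_P(1)$, if and only if $a_n\|\hat\gamma_{2n}\|$ is.
\end{theorem}

When $\Gamma$ is finite on $T$, let $\mathbb G$ be the centered Gaussian process with covariance $\E Z_1(s)Z_1(t)$.

\begin{theorem}\label{T2}
For every process $Y$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sqrt n(J_n-\mu_n)$ is asymptotically tight for some nonrandom $\mu_n\in\R^T$.
\item[(b)] $\Gamma$ and $J$ are finite on $T$, and $\sqrt n(J_n-J)\leadsto\mathbb G$.
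\item[(c)] $\hat\gamma_n$ is asymptotically tight.
\item[(d)] $\Gamma$ is finite on $T$ and, conditionally on the data, $\hat\gamma_n\leadsto\mathbb G$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
When these statements hold, we say that $J_n$ satisfies the \emph{uniform CLT}. Statement (d) is meant in the bounded Lipschitz sense of \cite[Section 2.9]{VW}. Thus the multiplier bootstrap is consistent whenever there is a uniform limit to approximate. In Theorem \ref{T1}, if each $J_n(t)$ is integrable, $J_n'$ may be replaced by $\E J_n$ in the displayed inequality, at the cost of a factor $2$.
\end{remark}

We shall use the following facts about $\xi=\sup_{v\in V}|\langle\eps,v\rangle|$, where $V\subset\R^m$:
\begin{equation}\label{rad}
\sup_V|v|_2^2\le\E\xi^2\le2(\E\xi)^2,\qquad \PP(\xi\ge\tfrac12\E\xi)\ge\tfrac18,\qquad \operatorname{Var}\xi\le4\sup_V|v|_2^2 .
\end{equation}
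They follow from the inequalities of Khintchine--Kahane \cite{LO}, Paley--Zygmund and Efron--Stein. We also put
\[
r(V)=\E\sup_{v,v'\in V}\langle\eps,v-v'\rangle .
\]
With Section 3 in view, some steps are written for a second score $b\in C^1(0,1)$, of arbitrary sign, which is \emph{dominated} by $c$ in the sense that
\begin{equation}\label{dom}
|b(u)|+u(1-u)|b'(u)|\le K'c(u),\qquad 0<u<1,
\end{equation}
for some $K'$. Objects built on $b$ carry a superscript $b$. The score $c$ dominates itself.

\begin{proof}[Proof of Theorem \ref{T1}]
Let $m\ge2$ and $n=\lfloor m/2\rfloor$. We freeze $Y_1,\dots,Y_m$ until the last step.

\medskip\noindent\textbf{Splitting the sample.} Put $v_t=(\hat Z_{j,m}(t))_{j\le m}$ and
\[
\rho_m(A)=r(\{v_t:t\in A\})=\sqrt m\;\E_\eps\osc_A\hat\gamma_m .
\]
The coordinates of $v_t$ sum to zero and are ordered like the $Y_j(t)$. Their $k$-th spacing is $c(k/m)$ times that of the $Y_j(t)$.

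Let $\sigma$ be uniform among the vectors of $\{-1,0,1\}^m$ with $n$ entries $1$ and $n$ entries $-1$. The observations marked $\pm1$ give empirical distribution functions $G_t^\pm$ and L-statistics $J^\pm$. Unconditionally, $J^+$ and $J^-$ are independent copies of $J_n$. Put $D=n(J^+-J^-)$.

For a set $S$ of indices write $\sigma(S)=\sum_{j\in S}\sigma_j$, and let $\{v>z\}=\{j:v_j>z\}$. With $0/0=0$, define
\[
Q(v,\sigma)=\int_\R\frac{\sigma(\{v>z\})^2}{\min(\#\{v>z\},\#\{v\le z\})}\,dz .
\]
Section 5 provides two facts about countable sets $V\subset\R^m$. First, if all the vectors of $V$ have zero sum, then
\begin{equation}\label{signs}
\tfrac12\E\sup_V|\langle\eps,v\rangle|\le\E\sup_V|\langle\sigma,v\rangle|\le\Big\|\sup_V|\langle\sigma,v\rangle|\Big\|_{L^2}\le3\,\E\sup_V|\langle\eps,v\rangle| .
\end{equation}
Second, for any $V=V_1\cup\dots\cup V_p$,
\begin{equation}\label{key}
\Big\|\sup_VQ(v,\sigma)\Big\|_{L^2}\le L\Big(\max_{q\le p}r(V_q)+p\sup_V|v|_4\Big).
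\end{equation}

\medskip\noindent\textbf{Remainder calculation.} Let $M\ge2$, $0<u<1$ and $0\le w\le1$, with $w\le Mu$ and $1-w\le M(1-u)$. Then
\begin{equation}\label{taylor}
\Big|\int_u^wb-b(u)(w-u)\Big|\le L_M\,c(u)\frac{(w-u)^2}{u(1-u)} .
\end{equation}
Indeed, \eqref{R1} says that $\log c$ is $K$-Lipschitz as a function of $\log(u/(1-u))$. If $w\ge u/2$ and $1-w\ge(1-u)/2$, it follows that $|b'|\le L_Mc(u)/(u(1-u))$ between $u$ and $w$, which gives \eqref{taylor}. If $w<u/2$, then $1-u\ge1/(2M)$. By \eqref{R1} and \eqref{R2} the left side is then at most $L_Muc(u)$, while the fraction is at least $u/4$. The last case is symmetric.

For two distribution functions for which the L-functional exists, Fubini's theorem gives
\begin{equation}\label{fub}
\int_0^1b\,(F^{-1}-G^{-1})=-\int_\R\Big(\int_{G(x)}^{F(x)}b\Big)dx .
\end{equation}
Fix $t$ and $x$. Let $S=\{j:Y_j(t)\le x\}$, $N=\#S$ and $u=N/m$, and suppose $0<N<m$. Both numbers $w=G_t^\pm(x)$ satisfy the conditions of \eqref{taylor} with $M=3$, and their difference is $\sigma(S)/n$. They lie within $(|\sigma(S)|+1)/(2n)$ of $u$, and the term $1$ may be dropped if $m$ is even. If $\sigma(S)=0$, the point $x$ contributes nothing to $D^b(t)$. Otherwise $|\sigma(S)|+1\le2|\sigma(S)|$. Since $\langle\sigma,v_t^b\rangle=-\int b(u)\sigma(S)\,dx$, we obtain
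\begin{equation}\label{exp1}
|D^b(t)-\langle\sigma,v^b_t\rangle|\le L\int\frac{c(u)\,\sigma(S)^2}{\min(N,m-N)}\,dx=L\,Q(v_t,\sigma).
\end{equation}
The equality comes from the relation between the spacings. For even $m$, the same calculation gives
\begin{equation}\label{exp2}
|m(J^{b,+}(t)-J^b_m(t))-\langle\sigma,v^b_t\rangle|\le L\,Q(v_t,\sigma).
\end{equation}

\medskip\noindent\textbf{Upper bound.} Let $A\subset T$ be finite and let $t_0\in A$. Put $\rho=\rho_m(A)$, $\tau=|v_{t_0}|_4$ and $X=\osc_AD$. By \eqref{rad},
\begin{equation}\label{l4}
\sup_{t\in A}|v_t|_4\le\tau+\sqrt2\,\rho .
\end{equation}
We apply \eqref{signs} to the differences $v_s-v_t$, then \eqref{key} with $p=1$ and \eqref{exp1}. This gives
\begin{equation}\label{upper}
\Big\|\sup_AQ(v_t,\sigma)\Big\|_{L^2}+\|X\|_{L^2}\le L(\rho+\tau).
\end{equation}

\medskip\noindent\textbf{Lower bound.} The remainder in \eqref{exp1} may be as large as the linear term. We separate them by adding noise, a device familiar from the study of the Rademacher projection \cite{Pi}.

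Let $0<\theta<1$. Match the entries $1$ of $\sigma$ with its entries $-1$ at random, and exchange the two signs of each pair independently with probability $(1-\theta)/2$. The resulting vector $\sigma'$ has the law of $\sigma$. Given $\sigma$ and the matching, $\sigma'(S)$ has mean $\theta\sigma(S)$. Its variance is at most the number of pairs with exactly one index in $S$, hence at most $\min(\#S,m-\#S)$. Writing $\ran v=\max_jv_j-\min_jv_j$, we get
\[
\E(\sigma'\mid\sigma)=\theta\sigma,\qquad \E(Q(v,\sigma')\mid\sigma)\le\theta^2Q(v,\sigma)+\ran v .
\]
Now write \eqref{exp1} at $\sigma'$ with $b=c$ and condition on $\sigma$. Take the oscillation over $A$, and then the expectation. By \eqref{signs} and \eqref{upper},
\[
\tfrac12\theta\rho\le\E X+L\theta^2(\rho+\tau)+L\max_A\ran v_t .
\]
A small fixed $\theta$ yields
\begin{equation}\label{almost}
\rho\le L\big(\E X+\tau+\max_A\ran v_t\big).
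\end{equation}

\medskip\noindent\textbf{Range calculation.} Fix $t\in A$ with $v_t\ne0$. Choose indices $j$ and $k$ of a largest and of a smallest observation at time $t$. The event $\mathcal E=\{\sigma_j=1,\sigma_k=-1\}$ has probability at least $1/6$.

Take $x$, $N$ and $u$ as above. Given $\mathcal E$, both $nG_t^+(x)$ and $nG_t^-(x)-1$ are distributed as the number $\eta$ of marked items in $n-1$ draws without replacement from $m-2$ items, of which $N-1$ are marked. Given $\eta$, let $\zeta_x$ be uniform on $(\eta/n,(\eta+1)/n)$. By \eqref{fub},
\[
\E(D(t)\mid\mathcal E)=\int\E c(\zeta_x)\,dx .
\]
We have $\zeta_x\le3u$ and $1-\zeta_x\le3(1-u)$. Hence \eqref{R1} gives
\[
c(\zeta_x)\ge c(u)\Big(\frac{\zeta_x(1-\zeta_x)}{9u(1-u)}\Big)^K .
\]
Furthermore,
\[
n^2\,\E\zeta_x(1-\zeta_x)=\E\eta(n-1-\eta)+\frac{n-1}2+\frac16\ge\frac{N(m-N)}{36}.
\]
For $n\le2$ the inequality holds because $N(m-N)\le6$. For $n\ge3$ it follows from $N(m-N)=(N-1)(m-N-1)+m-1$ and
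\[
\E\eta(n-1-\eta)=\frac{(n-1)(n-2)}{(m-2)(m-3)}(N-1)(m-N-1)\ge\frac{(N-1)(m-N-1)}{10}.
\]
Thus $\E\zeta_x(1-\zeta_x)\ge u(1-u)/9$, and Jensen's inequality gives $\E c(\zeta_x)\ge81^{-K}c(u)$. Integrating in $x$, we obtain
\[
81^{-K}\ran v_t\le\E(D(t)\mid\mathcal E)\le6\,\E X+\E(D(t_0)\mid\mathcal E).
\]
Given $\mathcal E$, the coordinates of $\sigma$ other than $j$ and $k$ are centered. By \eqref{exp1} and \eqref{key}, the last term is therefore at most $2\tau+L\E Q(v_{t_0},\sigma)\le L\tau$.

\medskip\noindent\textbf{End of the proof.} Inequality \eqref{almost} now reads $\rho\le L\E(X+\tau)$. By \eqref{upper}, the $L^1$ and $L^2$ norms of $X+\tau$ are comparable, so the Paley--Zygmund inequality applies. We have shown that
\begin{equation}\label{lower}
\rho\le L\,\E_\sigma(X+\tau),\qquad \PP_\sigma(X+\tau\ge\rho/L)\ge1/L .
\end{equation}
By monotone limits, \eqref{l4}, \eqref{upper} and \eqref{lower} hold for infinite $A$ as well.

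Add to $T$ a point $t_0$ with $Y(t_0)=0$ and take $A=T\cup\{t_0\}$, so that $\tau=0$. Given the data, each of $\|D\|$ and $\sqrt m\|\hat\gamma_m\|$ has mean at most $L\rho$, and is at least $\rho/L$ with probability at least $1/L$. Integrating over the data proves all the assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Clearly (b) implies (a) and (d) implies (c). We show that each of (a) and (c) implies the following condition, and that it implies (b) and (d).

\smallskip
(W) $\Gamma$ is finite on $T$, and for each $\delta>0$ there is a finite partition $\pi$ with
\begin{equation}\label{W}
\limsup_m\PP\Big(\max_{A\in\pi}\rho_m(A)>\delta\sqrt m\Big)<\delta .
\end{equation}

\medskip\noindent\textbf{Calculations at a fixed time.} This step is classical in substance \cite{MS}, and we include it to cover our class of scores. Fix $t$ and drop it from the notation. Let $d\nu=c(G)\,dx$ and $\kappa(x,y)=G(x\wedge y)-G(x)G(y)$. Let $\kappa_n$ be the same kernel built on $G_n$. Then $\kappa_n\ge0$, $\E\kappa_n\le\kappa$ and
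\[
\frac1n\sum_j\hat Z_{j,n}^2=\iint c(G_n(x))c(G_n(y))\kappa_n(x,y)\,dx\,dy .
\]
By Fatou's lemma, the lower limit is almost surely at least $\Gamma$. In view of \eqref{rad},
\begin{equation}\label{fatou}
\hat\gamma_{2n}(t)=O_P(1)\quad\Longrightarrow\quad\Gamma(t)<\infty .
\end{equation}

Suppose that $\Gamma<\infty$. By Hoeffding's covariance identity, $\Gamma=\operatorname{Var}\phi(Y)$, where $\phi$ is a primitive of $\nu$. We normalize $\phi$ so that $Z_j=\phi(Y_j)$. The substitution $z=\phi(x)$ takes $\nu$ to Lebesgue measure, and $G(1-G)\le\PP(|Z_1|\ge|z|)$. Hence $\int G(1-G)\,d\nu<\infty$, and \eqref{R2} shows that $J$ and $J^b$ are finite. Also, for every $\delta>0$,
\[
\sqrt n\int\min\{n^{-1},G(1-G)\}\,d\nu\le2\delta+2\delta^{-1}\E Z_1^21_{(|Z_1|>\delta\sqrt n)},
\]
so the left side tends to zero.

Let $\Omega_{n,M}$ be the event that, on $\{0<G<1\}$, the ratios $G_n/G$ and $(1-G_n)/(1-G)$ are at most $M$ everywhere, and at least $1/M$ wherever $0<G_n<1$. The classical linear bounds \cite{We} state that $\inf_n\PP(\Omega_{n,M})\to1$ as $M\to\infty$. On this event, \eqref{taylor} and \eqref{fub} give
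\[
|J^b_n-J^b-n^{-1/2}\gamma^b_n|\le L_M\int\frac{(G_n-G)^2}{G(1-G)}\,d\nu .
\]
The integrand has mean $1/n$, and on $\Omega_{n,M}$ it is at most $4M^2G(1-G)$. Therefore
\begin{equation}\label{lin}
\sqrt n(J^b_n(t)-J^b(t))=\gamma^b_n(t)+o_P(1).
\end{equation}

Next put $h_n=1_{(0<G_n<1)}(b(G_n)-b(G))/c(G)$. This function is bounded by $L_M$ on $\Omega_{n,M}$. Almost surely, it tends to zero uniformly on each set $\{\delta\le G\le1-\delta\}$. Since $\E\kappa_n\le\kappa\in L^1(\nu\otimes\nu)$,
\[
\frac1n\sum_j\big(\hat Z^b_{j,n}-Z^b_j+n^{-1/2}\gamma_n^b\big)^2=\iint h_n(x)h_n(y)\kappa_n(x,y)\,d\nu\,d\nu=o_P(1).
\]
It follows that the empirical covariances of the $\hat Z^b_{j,n}$, at any two times where $\Gamma$ is finite, converge in probability to those of $Z_1^b$. It also follows that $\max_j|\hat Z^b_{j,n}|=o_P(\sqrt n)$. As $|v|_4^2\le|v|_\infty|v|_2$, we get in particular
\begin{equation}\label{small}
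|v_t|_4=o_P(\sqrt m).
\end{equation}

\medskip\noindent\textbf{Necessity of (W).} Assume (c). Then $\Gamma$ is finite by \eqref{fatou}. Applying \eqref{rad}, given the data, to the cell with the largest $\rho_m(A)$, we get
\[
\PP\Big(\max_{A\in\pi}\rho_m(A)>\delta\sqrt m\Big)\le8\,\PP(\omega_\pi(\hat\gamma_m)>\delta/2),
\]
and (W) follows.

Assume (a). Then $\sqrt n(J_n-J_n')$ is asymptotically tight. Theorem \ref{T1} at a single time and \eqref{fatou} show that $\Gamma$ is finite. Choose a point $t_A$ in each cell. Applying \eqref{lower} to the cell with the largest $\rho_m(A)$, we get
\[
\PP\Big(\max_{A\in\pi}\rho_m(A)>\delta\sqrt m\Big)\le L\,\PP\Big(\omega_\pi(D)+\max_{A\in\pi}|v_{t_A}|_4>\delta\sqrt m/L\Big).
\]
Since $D$ has the law of $n(J_n-J_n')$, (W) follows from \eqref{small}.

\medskip\noindent\textbf{Weak convergence of the multiplier process.} Assume (W). We treat any dominated score $b$ for which the partition condition \eqref{W} also holds with $\rho^b_m$. This includes $b=c$.

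Given $\delta$, take such a partition $\pi$, with $p$ cells. Take also a refinement $\pi'$ corresponding to $\delta'=\delta/\sqrt p$. For $A\in\pi$, let $\xi_A$ be the largest oscillation of $\hat\gamma^b_m$ over the cells of $\pi'$ contained in $A$. For large $m$, outside an event of probability at most $2\delta$, we have $\E_\eps\xi_A\le\delta$ for all $A$, and $\operatorname{Var}_\eps\xi_A\le8\delta'^2$ by \eqref{rad}. Then
\begin{equation}\label{R}
\E_\eps\,\omega_{\pi'}(\hat\gamma^b_m)=\E_\eps\max_A\xi_A\le\delta+\sqrt{8p}\,\delta'\le4\delta .
\end{equation}
By the fixed-time calculations and Lindeberg's theorem, the conditional finite-dimensional laws of $\hat\gamma_m^b$ converge in probability to those of $\mathbb G^b$. Together with \eqref{R}, this shows that $\mathbb G^b$ has a tight version. Approximating both processes by processes constant on the cells of $\pi'$ gives (d) for $b$.

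\medskip\noindent\textbf{Weak convergence of the L-statistic.} By \eqref{l4}, \eqref{small} and (W), we have $\sup_T|v_t|_4=o_P(\sqrt m)$. Apply \eqref{key} to the cells of a partition from (W), and let first $m\to\infty$ and then $\delta\to0$. This gives
\[
\sup_TQ(v_t,\sigma)=o_P(\sqrt m).
\]
By \eqref{R} and \eqref{signs}, the processes $m^{-1/2}\langle\sigma,v_t^b\rangle$ are equicontinuous. Take $m=2n$, and put $X_n=\sqrt n(J^b_n-J^b)$ and $X_n^\pm=\sqrt n(J^{b,\pm}-J^b)$. By \eqref{exp1} and \eqref{exp2}, both sequences
\[
X_n^+-X_n^-\qquad\text{and}\qquad X_n^+-2^{-1/2}X_{2n}
\]
are equicontinuous.

Let $\delta<1/3$. Choose $\pi$ and $n_0$ so that, for $n\ge n_0$, each of these two processes has $\omega_\pi>\delta$ with probability less than $\delta$. Since $X_n^\pm$ are independent copies of $X_n$, Fubini's theorem provides nonrandom $x_n\in\R^T$ with
\[
\PP(\omega_\pi(X_n-x_n)>\delta)<\delta .
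\]
With positive probability, the three processes $X_n^+-x_n$, $X_{2n}-x_{2n}$ and $X_n^+-2^{-1/2}X_{2n}$ all have $\omega_\pi\le\delta$. Hence
\[
\omega_\pi(x_n-2^{-1/2}x_{2n})\le3\delta,\qquad n\ge n_0 .
\]
For $s$ and $t$ in the same cell, $x_n(s)-x_n(t)$ is bounded in $n$, by \eqref{lin}. We may thus iterate the last inequality for each such pair, which gives $\omega_\pi(x_n)\le3\delta\sum_{k\ge0}2^{-k/2}\le11\delta$. So $\PP(\omega_\pi(X_n)>12\delta)<\delta$ for $n\ge n_0$. With \eqref{lin}, this proves (b) for $b$.
\end{proof}

\section{Comparison of two L-statistics}

Several indices are often computed on the same panel. The next result shows that it suffices to establish the weak law for one score which dominates the others.

\begin{theorem}\label{T3}
Let $b$ be dominated by $c$, as in \eqref{dom}. For every process $Y$ and every $n$,
\[
\E\|J_n^b-(J_n^b)'\|\le L\,\E\|J_n-J_n'\| .
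\]
If $J_n$ satisfies the uniform CLT, then $\sqrt n(J_n^b-J^b)\leadsto\mathbb G^b$, and $\hat\gamma_n^b\leadsto\mathbb G^b$ conditionally on the data, in probability. The two L-statistics converge jointly, and the cross-covariance of the limits is $\E Z_1(s)Z_1^b(t)$.
\end{theorem}

\begin{proof}
The ratio $\mu=b/c$ satisfies $|\mu|+u(1-u)|\mu'|\le L$. For $v\in\R^m$ with empirical distribution function $F_v$, put
\[
\Psi(v)_j=\int\mu(F_v(z))\{F_v(z)-1_{(v_j\le z)}\}\,dz .
\]
Then $v_t^b=\Psi(v_t)$. On the closed cone $v_1\le\dots\le v_m$, the map $\Psi$ is linear. Its matrix is $M_{jk}=a_{j,k-1}-a_{jk}$, where
\[
a_{jk}=\mu(k/m)\{k/m-1_{(j\le k)}\}\quad(0<k<m),\qquad a_{j0}=a_{jm}=0 .
\]
Since $|(u\mu)'|\le L/(1-u)$ and $|((1-u)\mu)'|\le L/u$, we have
\[
|M_{jk}|\le\frac L{m-k}\quad(j>k),\qquad |M_{jk}|\le\frac L{k-1}\quad(j<k),\qquad |M_{kk}|\le L .
\]
The absolute column sums are bounded, so $M$ is bounded on $\ell^1$. Hardy's inequality, applied to the transpose, shows that $M$ is bounded on $\ell^2$. The same holds on every permuted cone. A segment splits into finitely many pieces, each lying in one cone. Hence $\Psi$ is $L$-Lipschitz on $\R^m$ for both norms.

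Given a bounded set $V$, take the set $V'$ of the decomposition \eqref{BL} below. Every point of $\Psi(V)$ is within $\ell^1$ distance $Lr(V)$ of $\Psi(V')$. By the Sudakov--Fernique inequality, the Gaussian average of $\Psi(V')$ is at most $Lr(V)$, and so is its Rademacher average. Therefore $r(\Psi(V))\le Lr(V)$, and in particular
\[
\rho_m^b(A)\le L\rho_m(A)\qquad(A\subset T).
\]

Take $A=T\cup\{t_0\}$ as at the end of the proof of Theorem \ref{T1}. By \eqref{signs}, \eqref{exp1}, \eqref{upper} and \eqref{lower}, we get $\E_\sigma\|D^b\|\le L\rho_m(A)\le L\E_\sigma\|D\|$. This is the first assertion. Under the uniform CLT, (W) holds and \eqref{W} passes to $\rho^b_m$. The last two steps of the proof of Theorem \ref{T2} then apply to $b$. The joint law is read from \eqref{lin}.
\end{proof}

\section{The L-statistic and the functional empirical process}

We say that a centered, square integrable process is \emph{Donsker} if the normalized sums of its independent copies are asymptotically tight. For $Z=Z_1$, this means that $\Gamma$ is finite and $\gamma_n\leadsto\mathbb G$. When is this the right criterion for $J_n$? Consider the condition
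\begin{equation}\label{H}
\Big|\int_u^wc\Big|\le Lc(u)|w-u|,\qquad 0<u<1,\quad0\le w\le1 .
\end{equation}
It holds for $u^a(1-u)^{a'}$ with $-1<a,a'\le0$, and so for the proportional hazards premiums.

\begin{theorem}\label{T4}
\begin{enumerate}
\item[(i)] If \eqref{H} holds and $Z$ is Donsker, then $J_n$ satisfies the uniform CLT and
\begin{equation}\label{rep}
\E\|\sqrt n(J_n-J)-\gamma_n\|\to0 .
\end{equation}
\item[(ii)] If $0<\inf c\le\sup c<\infty$, then the uniform CLT for $J_n$, the uniform CLT for the sample mean and the Donsker property of $Z$ are equivalent.
\item[(iii)] If $\inf c=0$, there is a process $Y$ with bounded paths for which $Z$ is Donsker, but $\|J_n-J\|$ does not tend to zero in probability.
\item[(iv)] If $\sup c=\infty$, there is a process $Y$ with bounded paths for which $J_n$ satisfies the uniform CLT, but $\|n^{-1}\sum_{j\le n}Z_j\|$ is not bounded in probability.
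\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{A quadratic distance.} On $[0,1]^2$ consider the convex function
\[
\psi(u,w)=\frac{(u-w)^2}{u+w}+\frac{(u-w)^2}{2-u-w}.
\]
Let $W$ be any Donsker process, with margins $F_t$ and empirical margins $F_{t,n}$. We claim that
\begin{equation}\label{hell}
\sqrt n\;\E\sup_T\int\psi(F_t,F_{t,n})\,dz\to0 .
\end{equation}
By Jensen's inequality, the expectation can only increase if $F_t$ is replaced by an independent copy of $F_{t,n}$. It is therefore at most $(2/n)\E\sup_TQ(w_t,\sigma)$, where $w_t=(W_j(t))_{j\le2n}$.

A Donsker process is equicontinuous in mean \cite[Section 2.3]{VW}: for each $\delta>0$ there is $\pi$ with $\limsup_nn^{-1/2}\E\,\omega_\pi(\langle\eps,w_\cdot\rangle)\le\delta$. Square integrability gives $\E|w_t|_4=o(\sqrt n)$ for each $t$. As in \eqref{l4}, these two facts imply $\E\sup_T|w_t|_4=o(\sqrt n)$. Now \eqref{key}, applied to the cells of $\pi$, yields \eqref{hell}.

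\medskip\noindent\textbf{Proof of (i) and (ii).} Under \eqref{H},
\[
\Big|\int_u^wc-c(u)(w-u)\Big|\le Lc(u)\psi(u,w).
\]
If $w\le2u$ and $1-w\le2(1-u)$, this follows from \eqref{taylor}. Otherwise $\psi(u,w)\ge|w-u|/3$ and it follows from \eqref{H}. By \eqref{fub},
\begin{equation}\label{poprem}
|J_n(t)-J(t)-n^{-1/2}\gamma_n(t)|\le L\int\psi(G_t,G_{t,n})\,c(G_t)\,dx .
\end{equation}
The substitution $z=\phi(x)$ of Section 2 turns this integral into that of \eqref{hell} with $W=Z$. This proves (i).

In case (ii), \eqref{H} holds, and the regular scores $c$ and $1$ dominate each other. By Theorem \ref{T3} the two uniform CLTs are equivalent. By (i) they hold if $Z$ is Donsker. Conversely, suppose that they hold. Since $c$ is bounded, \eqref{poprem} and \eqref{hell} with $W=Y-\E Y$ give \eqref{rep}. So $\gamma_n$ is asymptotically tight.

\medskip\noindent\textbf{Proof of (iii) and (iv).} Changing $Y$ to $-Y$ if needed, we may suppose that the degeneracy of $c$ occurs near $1$. Put $g(q)=\int_{1-q}^1c$. Let $\xi,\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1]$, and let $P_n$ be the empirical measure of $\xi_1,\dots,\xi_n$.

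For $k\ge1$, we shall choose $0<q_k\le4^{-k}$ and $h_k>0$. Write $(2^{-k},2^{1-k}]$ as a finite union of possibly overlapping intervals $I$ of length $q_k$. Let $T$ be the set of all these pairs $(k,I)$, and let $Y(k,I)=h_k1_I(\xi)$. Each path has finitely many nonzero values. With $c_k=c(1-q_k)$, we have at $t=(k,I)$
\[
J_n=h_kg(P_nI),\qquad J=h_kg(q_k),\qquad Z=h_kc_k(1_I(\xi_1)-q_k).
\]
For $n=2^k$, with probability at least $1/2$, some interval of level $k$ has $P_nI\ge2^{-k}$. Call this event $\mathcal E_k$.

For (iii), choose $q_k$ with $c_k\le g(2^{-k})$, and put $h_k=1/c_k$. Then $Z$ is Donsker, by Donsker's theorem. However $J(k,I)\le Kq_k$ by \eqref{R2}, while on $\mathcal E_k$ some $J_n(k,I)$ is at least $1$.

For (iv), consider the points $q\le1/4$ at which $c(1-\cdot)$ attains its maximum over $[q,1/2]$. They accumulate at $0$, and $c(1-q)\to\infty$ along them. For such small $q$,
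\[
|g(w)-g(q)|\le Lc(1-q)|w-q|,\qquad 0\le w\le1 .
\]
This follows from \eqref{taylor} if $w\le q$, from the choice of $q$ if $q\le w\le1/2$, and from the boundedness of $g$ if $w>1/2$. Take $q_k$ among these points and put $h_k=4^k/c_k$. Then
\[
\E\max_I\sqrt n\,|J_n-J|(k,I)\le L4^k\min\Big\{\frac{\sqrt n}{c_k},\ \E\max_I\sqrt n\,|P_nI-q_k|\Big\}.
\]
For $n\le c_k$ the first term is at most $c_k^{-1/2}$. The second tends to zero as $q_k\to0$, uniformly in $n>c_k$, by the equicontinuity in mean of the uniform empirical process. We can thus choose $q_k$ so that the left side is at most $2^{-k}$ for all $n$. Each level is finite, so $\sqrt n(J_n-J)$ is asymptotically tight, and the uniform CLT holds by Theorem \ref{T2}. However, on $\mathcal E_k$,
\[
\Big\|\frac1n\sum_{j\le n}Z_j\Big\|\ge4^k(2^{-k}-q_k)\ge2^k-1 .\qedhere
\]
\end{proof}

Part (i) gives a criterion of the kind proposed in \cite{Lo}, involving the limiting covariance only. It allows unbounded scores and unbounded losses.

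\begin{corollary}
Let $T$ be a bounded countable subset of $\R$, let $c$ satisfy \eqref{H}, and let $\Gamma$ be finite on $T$. If $\E(\mathbb G(s)-\mathbb G(t))^2\le K_0|s-t|^{1+a}$ for some $K_0<\infty$ and $0<a\le1$, then \eqref{rep} and the uniform CLT hold.
\end{corollary}

\begin{proof}
For every $n$, the process $\gamma_n$ has exactly the covariance of $\mathbb G$. Kolmogorov's chaining bound \cite[Theorem 2.2.4]{VW} shows that $Z$ is Donsker.
\end{proof}

\section{A chaining tool}

It remains to prove \eqref{signs} and \eqref{key}. In this section $L$ is universal. We use two known results.

The theorem of Bednorz and Lata{\l}a \cite{BL} states that for each bounded $V\subset\R^m$ there is $V'\subset\R^m$ with
\begin{equation}\label{BL}
V\subset V'+\{y:|y|_1\le Lr(V)\},\qquad \E\sup_{x\in V'}\langle\mathbf g,x\rangle\le Lr(V),
\end{equation}
where $\mathbf g$ is a standard Gaussian vector. Talagrand's majorizing measure theorem \cite{Ta} then provides sets $W_j\subset\R^m$ with $\#W_j\le2^{2^j}$ and
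\begin{equation}\label{MM}
\sup_{x\in V'}\sum_{j\ge0}2^{j/2}\min_{w\in W_j}|x-w|_2\le Lr(V).
\end{equation}
Generic chaining was applied to integrated empirical distribution functions in \cite{Bo,BM}. Here we need a self-normalized quadratic version, with no logarithmic loss. For $v,e\in\R^m$ put
\[
H(v,e)=\int_0^\infty\frac{e(\{v>z\})^2}{\#\{v>z\}}\,dz .
\]

\begin{lemma}\label{tool}
Let $V=V_1\cup\dots\cup V_p\subset\R^m$ be countable, with $r(V_q)\le\rho$ for all $q$ and $|v|_4\le\tau$ on $V$. Then
\[
\Big\|\sup_VH(v,\eps)\Big\|_{L^2}\le L(\rho+p\tau).
\]
\end{lemma}

\begin{proof}
\textbf{Reduction.} By homogeneity we take $\tau=1$. Adding one index to $S$ changes $\eps(S)^2/\#S$ by at most $3$. Hence
\[
|H(v,\eps)-H(x,\eps)|\le3|v-x|_1 .
\]
Apply \eqref{BL} and \eqref{MM} to each $V_q$, and merge the $p$ sets obtained at each level $j$. Then replace every coordinate of every vector by its nearest point in $[0,1]$. This does not increase distances, and it leaves $H$ unchanged on $V$.

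We now have sets $W_j\subset[0,1]^m$ with $\#W_j\le p2^{2^j}$. Up to an error $L\rho$, it suffices to bound $H(x,\eps)$ uniformly over the vectors $x\in[0,1]^m$ such that
\begin{equation}\label{x}
|x|_4\le1+L\rho,\qquad\sum_j2^{j/2}\Delta_j\le L\rho .
\end{equation}
Here $\Delta_j=|x-w_j|_2$, and $w_j$ is a point of $W_j$ nearest to $x$.

\medskip\noindent\textbf{Union bound.} For an interval $I$ and a vector $w$, let $w^I$ have coordinates $\int_I1_{(w_l>z)}\,dz$. For disjoint intervals,
\begin{equation}\label{orth}
\sum_I|x^I-w^I|_2^2\le|x-w|_2^2 .
\end{equation}
For a nonnegative vector $y$, let $[y]_k$ keep its $2^k$ largest coordinates and set the others to zero, ties being broken by the index. It is a nearest point to $y$ among the vectors with at most $2^k$ nonzero coordinates.

For $2^j\ge p$, let $\mathcal N_j$ consist of $0$ and of all the $[w^I]_k$, where $w\in W_j\cup W_{j-1}$, $0\le k\le2^j$, and $I\subset[0,1]$ has its endpoints in $4^{-k}\mathbb Z$. Here $W_{-1}=\emptyset$. Then $\log\#\mathcal N_j\le L2^j$. Let $U$ be the least number $\ge1$ such that, for all these $j$,
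\[
|\langle\eps,y-y'\rangle|\le U2^{j/2}|y-y'|_2\qquad(y,y'\in\mathcal N_j).
\]
Hoeffding's inequality and a union bound give $\E U^4\le L$. The rest of the proof is deterministic.

\medskip\noindent\textbf{One block of ranks.} Put $N(z)=\#\{x>z\}$ and $f(z)=\eps(\{x>z\})$. For $k\ge0$ consider the interval
\[
B_k=\{z\ge0:2^{k-1}<N(z)\le2^k\}\subset[0,1].
\]
Call an integer $i\ge0$ \emph{admissible} if $\ell=k-2i$ satisfies $2^\ell\ge k+p$. For such an $i$, cut $B_k$ into at most $2^i$ intervals $I$ on each of which $N$, and hence $f$, varies by at most $2^{k-i}$. Round both endpoints of each $I$ up to $4^{-k}\mathbb Z$. The resulting half-open intervals $\tilde I$ are disjoint.

The vector $y=x^{\tilde I}$ has at most $2^k$ nonzero coordinates, and $|y|_2\le2^{k/2}|\tilde I|$. For $\ell\le j\le k$ put
\[
y_j=[w_j^{\tilde I}]_k,\qquad d_j(I)=|x^{\tilde I}-w_j^{\tilde I}|_2 .
\]
The nearest point property gives $|y-y_j|_2\le2d_j(I)$. Write
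\[
y=y_\ell+\sum_{\ell<j\le k}(y_j-y_{j-1})+(y-y_k).
\]
The last term has at most $2^{k+1}$ nonzero coordinates, and we treat it by the Cauchy--Schwarz inequality. For the others we use the definition of $U$. This gives
\[
\Big|\int_{\tilde I}f\Big|=|\langle\eps,y\rangle|\le U2^{k-i}|\tilde I|+LU\sum_{j=\ell}^k2^{j/2}d_j(I).
\]
Replacing $\tilde I$ by $I$ costs at most $LU2^{-k}$, because $|f|\le2^k$ on both intervals.

Put $\lambda_i=2U2^{k-i}$. On $I$, the function $f$ is within $2^{k-i}$ of its average. Hence
\[
\int_I(|f|-\lambda_i)_+\le\Big(\Big|\int_If\Big|-U2^{k-i}|I|\Big)_+ .
\]
We sum over the intervals, using \eqref{orth} and the Cauchy--Schwarz inequality:
\begin{equation}\label{block}
\int_{B_k}(|f|-\lambda_i)_+\le LU\Big(2^{i-k}+2^{i/2}\sum_{j=k-2i}^k2^{j/2}\Delta_j\Big).
\end{equation}

\medskip\noindent\textbf{Summation.} If no $i$ is admissible, then $f^2/N\le2^k<k+p$ on $B_k$. Otherwise let $i_k$ be the largest admissible integer, so that $\lambda_{i_k}^2\le16U^22^k(k+p)$. On $B_k$ we have $|f|\le\lambda_0$. So either $|f|\le2\lambda_{i_k}$, or $2\lambda_i<|f|\le4\lambda_i$ for some $i\le i_k$. In both cases
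\[
f^2\le4\lambda_{i_k}^2+8\sum_{i\le i_k}\lambda_i(|f|-\lambda_i)_+ .
\]
With \eqref{block}, we obtain for every $k$
\[
\int_{B_k}\frac{f^2}N\le LU^2\Big((k+p)|B_k|+(k+1)2^{-k}+\sum_{i\le k/2}2^{-i/2}\sum_{j=k-2i}^k2^{j/2}\Delta_j\Big).
\]
A pair $(i,j)$ occurs for at most $2i+1$ values of $k$. Moreover $\sum_k|B_k|\le1$, and $|B_k|\le2^{-(k-1)/4}|x|_4$ because $z^4N(z)\le|x|_4^4$. Summing over $k$ and using \eqref{x}, we get $H(x,\eps)\le LU^2(p+\rho)$. As $\E U^4\le L$, the lemma follows.
\end{proof}

\begin{application}
Inequalities \eqref{signs} and \eqref{key} hold.
\end{application}

\begin{proof}
Comparisons between balanced and independent signs are known \cite{TZB}; we use the following coupling. If $\eps$ is balanced, put $\sigma=\eps$. Otherwise keep the entries having the minority sign. Among the others, keep $n$ chosen at random, set one more chosen at random to zero if $m$ is odd, and reverse the rest. The result $\sigma$ has the required law.

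Let $\bar\eps$ be the average of the $\eps_j$. By symmetry,
\[
\E(\sigma\mid\eps)=\frac{\eps-\bar\eps\mathbf 1}{1+|\bar\eps|},\qquad \E(\eps\mid\sigma)=\lambda\sigma
\]
for some constant $\lambda$. Computing $\E\langle\eps,\sigma\rangle$ in two ways gives $2n\lambda=m(1-\E|\bar\eps|)$. As $\E|\bar\eps|\le1/2$ for $m\ge2$, we have $\lambda\ge1/2$. Jensen's inequality and \eqref{rad} now give \eqref{signs}. Since $H(v,\cdot)$ is a nonnegative quadratic form, we also get
\[
H(v,\sigma)\le4\,\E(H(v,\eps)\mid\sigma).
\]

Finally let $\tau=\sup_V|v|_4$ and $a=(2/m)^{1/4}\tau$. For $z>a$, the minimum in the definition of $Q$ is $\#\{v>z\}$. For $z<-a$, it is $\#\{v\le z\}$. Since $\sigma(\{v>z\})=-\sigma(\{v\le z\})$, it follows that
\[
Q(v,\sigma)\le H(a\mathbf 1+v,\sigma)+H(a\mathbf 1-v,\sigma).
\]
The functional $r$ is invariant under translation and reflection, and $|a\mathbf 1\pm v|_4\le3\tau$. Lemma \ref{tool} gives \eqref{key}.
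\end{proof}

\section{Conclusion}

For every regular score and every observed process, the size and the uniform Gaussian law of a time-dependent L-statistic are determined by one Rademacher process computed from the data. The usual representation through a functional empirical process is an exact criterion for all processes only when the score is bounded above and away from zero. For any unbounded regular score, the weak law and the bootstrap can hold while that representation fails. For smooth scores which change sign or vanish inside $(0,1)$, Theorem \ref{T3} gives only a sufficient condition. Scores with jumps and single quantiles are not covered.

\end{document}
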